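# Estimating the Maximum Causal Set Effect Without Finding the Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The Maximum Causal Set Effect (MCSE) summarizes the joint influence of many causes by contrasting the best and worst sets of treatment bundles that each have probability at least $q$. Markovich [2021] gave a conservative estimator that is consistent if those two sets can be learned. This article removes that condition when outcomes are bounded and assignment probabilities are known. I give an explicit index of the design, the sample size and $q$ that determines the minimax error. The bounds match up to numerical constants for randomized sets, and up to a logarithm of the index for ordinary sets. They are attained by conservative estimators and yield a necessary and sufficient condition for consistency. With $M$ equally likely bundles and $n\ge M\log M$ units, the exact rate is $\log(1/q)\sqrt{M/(n\log M)}$. For fixed $q$, consistency is possible exactly when $n\ge M^{1-o(1)}$, whereas split sample estimators need $n/M\to\infty$.

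## 1 Introduction

An experiment that varies $K$ binary attributes has $2^K$ treatment bundles. A researcher may want to know how much the attributes matter together, even though most bundles are assigned rarely or never. The MCSE of Markovich [2021] answers this question with one number. That article's main theorem (its Theorem 2) shows that a split sample estimator is consistent if its contrast estimates are consistent and its selection weights converge to the indicator of the optimal pair of sets. The theorem gives no rate and does not say when the sets can be learned.

This article determines when the MCSE can be estimated, and how accurately, with no model for the outcomes. It makes three contributions.

First, Theorem 1 gives finite sample upper and lower bounds for each individual design, balanced or not. The constants do not depend on the design, the sample size or $q$. The optimal sets need not be unique or separated from their competitors.

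Second, the dependence on $q$ is sharp. In a balanced design, a small $q$ costs a factor $\log(1/q)$. A bound obtained from the Wasserstein error of the estimated distribution of effects pays $1/q$.

Third, Corollary 3 characterizes consistency, and Proposition 4 shows that the split sample approach cannot reach this limit with any selection rule.

## 2 Setting and Previous Work

### 2.1 Tail Averages of Causal Effects

Markovich [2021] selects sets on one part of the sample and evaluates them on another. Jeong and Namkoong [2020] and Kallus [2023] estimate tail averages of conditional treatment effects from a fitted effect function. Kramer et al. [2026] estimate mean potential outcomes for many treatments under sparsity. Kong et al. [2020] showed, in linear contextual bandits, that the value of the best policy can be estimated from fewer observations than are needed to learn it.

### 2.2 Nonsmooth Functionals

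Estimating a polynomial approximation without bias, and proving lower bounds with moment matching priors, are techniques due to Lepski et al. [1999], Cai and Low [2011] and Wu and Yang [2016]. I use both, along with the threshold formula for tail averages of Rockafellar and Uryasev [2000]. Three lines of work are closest to the present result.

Tian et al. [2017], Vinayak et al. [2019] and Miao et al. [2021] give Wasserstein rates for the mixing distribution of binomial or Poisson counts. For a balanced design and fixed $q$, my rate has the form familiar from that literature, and I do not regard that special case as new. A Wasserstein error $\varepsilon$, however, controls a $q$-tail average only to within $\varepsilon/q$.

Jiao et al. [2018] find the rate for the $L_1$ distance to a known distribution, under conditions linking $\log n$ to that distribution.

Lin et al. [2026] obtain rates at all sample sizes for the mean of a fixed piecewise polynomial of a binomial parameter, with equally many trials per item.

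In the last two problems the nonsmooth point is known. Here it is an unknown quantile, its level may tend to zero, and the sampling rates are arbitrary. To my knowledge, neither the sharp dependence on $q$ nor the characterization for each design was previously known. The main new step is a pair of priors with exponentially little mass above the threshold (Lemma 8), matched by an approximation with exponentially small error below it (Lemma 7).

### 2.3 Assumptions and Notation

The data are $n$ independent, identically distributed triples $(x_i,\mathbf t_i,Y_i)$. The covariates $x_i$ are arbitrary. The bundle $\mathbf t_i$ lies in a finite set $\mathcal T$ and has probability function $g>0$, with largest value $g_{\max}$.

**Assumption 1.** Outcomes lie in $[0,1]$, and adjustment for $x_i$ identifies the causal means:
$$\mu_t:=\mathbb E(Y_i\mid \mathrm{do}(t))=\mathbb E\big[\mathbb E(Y_i\mid \mathbf t_i=t,x_i)\big].$$

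**Assumption 2.** The function $g$ and the assignment probabilities $p(t\mid x)$ are known, and $p(t\mid x)\ge g(t)/\Gamma$ for a known $\Gamma\ge1$.

If assignment ignores the covariates, then $\Gamma=1$. Throughout, $0<q\le1/2$, and $c,C$ are positive numerical constants that may change between lines. I write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

Fix the law of $(x_i,\mathbf t_i)$. The minimax error for a target $\theta$ is
$$R(\theta)=\inf_{\hat\theta}\sup\|\hat\theta-\theta\|_2,$$
where the supremum is over all conditional laws of $Y_i$ on $[0,1]$. An estimator is *conservative* if $\mathbb E\hat\theta\le\theta$ under all these laws. Estimators may use auxiliary randomness. Averaging it out preserves the mean and cannot increase the error.

## 3 The Maximum Causal Set Effect

### 3.1 Ordinary and Randomized Sets

Let $\bar\mu(\mathcal T')$ be the $g$-weighted average of $\mu$ over $\mathcal T'$, and let $\tau(\mathcal T',\mathcal T'')=\bar\mu(\mathcal T')-\bar\mu(\mathcal T'')$. With $\mathcal T_q=\{\mathcal T':g(\mathcal T')\ge q\}$,
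$$\mathrm{MCSE}_q=\max_{\mathcal T',\mathcal T''\in\mathcal T_q}\tau(\mathcal T',\mathcal T'')=U(\mu)+U(1-\mu)-1,\qquad U(\mu)=\max_{\mathcal T'\in\mathcal T_q}\bar\mu(\mathcal T').$$

Give bundle $t$ the *weight* $a_t=\min\{1,g(t)/q\}$, and put $a(S)=\sum_{t\in S}a_t$. If a set may include each bundle with any probability, $U$ becomes
$$U^\circ(\mu)=\max\Big\{\sum_tw_t\mu_t:0\le w_t\le a_t,\ \sum_tw_t=1\Big\}.$$
Define $\mathrm{MCSE}^\circ_q=U^\circ(\mu)+U^\circ(1-\mu)-1$.

An optimal randomized set takes bundles in decreasing order of $\mu_t$ and splits at most one. Including that bundle fully lowers the average by at most $g_{\max}/q$. Hence
$$0\le \mathrm{MCSE}^\circ_q-\mathrm{MCSE}_q\le 2g_{\max}/q.\tag{1}$$
The two estimands coincide when $g$ is uniform on $M$ bundles and $qM$ is an integer.

### 3.2 Measuring the Difficulty of a Design

Group the bundles into *bands* $B_j=\{t:2^{-j-1}<g(t)\le2^{-j}\}$, $j\ge0$. For a nonempty band, put
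$$m_j=|B_j|,\qquad \lambda_j=n2^{-j},\qquad \ell_j=\log(em_j),$$
$$L_j=\min\{L\ge1:L\log(1+L/\lambda_j)\ge\ell_j\}.$$
A subscript $t$ denotes the value for the band containing $t$. The number $1/L_t$ is the resolution that can be reached by pooling that band. Let
$$\psi_t(\delta)=\frac{a_te^{-\delta L_t}}{L_t},\qquad \Psi(\delta)=\sum_t\psi_t(\delta).$$
Since $\Psi$ is positive, continuous and decreasing, the equation $\Psi(\delta)=\delta$ has a unique root $\delta^*$. The index is
$$\rho=\rho(n,g,q)=\min\{1,\delta^*\}.$$

To interpret it, suppose $g_{\max}\le q$. Draw $t$ from $g$ and an independent standard exponential variable $\xi$. The upper $q$-tail average of $\xi/L_t$ equals $\min_{\delta\ge0}\{\delta+\Psi(\delta)\}$, which lies between $\delta^*$ and $2\delta^*$.

## 4 Estimation

### 4.1 Algorithm Overview

For $S\subseteq\mathcal T$, let $H_S(z)=\sum_{t\in S}a_t(\mu_t-z)_+$. For $0\le s\le a(S)$, linear programming duality gives
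$$\Lambda_S(s):=\max\Big\{\sum_{t\in S}w_t\mu_t:0\le w_t\le a_t,\ \sum_{t\in S}w_t=s\Big\}=\min_{z\in\mathbb R}\{sz+H_S(z)\},\tag{2}$$
with a minimizer in $[0,1]$. In particular, $U^\circ=\Lambda_{\mathcal T}(1)$. The estimator targets the function $H_{\mathcal T}$.

Compute $\lambda_j$ and $L_j$ with $n/\Gamma$ in place of $n$, and set $\delta=\rho(n/\Gamma,g,q)$. If $\delta>1/20$, report zero. Otherwise proceed as follows.

1. Draw $N\sim\mathrm{Poisson}(n/2)$ and use the first $N$ units. Keep a unit with $\mathbf t_i\in B_j$ with probability $2^{-j-1}/\{\Gamma p(\mathbf t_i\mid x_i)\}$. Mark a kept unit as a success with probability $Y_i$. Let $X_t$ count the successes at $t$.
2. Estimate $H_B$ in each band $B$. Use zero if $L\le20$. Otherwise, use empirical means if $\delta L\ge\ell/4$, and an unbiased estimate of a polynomial approximation if $\delta L<\ell/4$. Lemma 7 gives the formulas.
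3. Substitute the sum of these estimates into (2), minimize over $z\in[0,1]$, and cap the result at $s$. Taking $s=1$ estimates $U^\circ(\mu)$. Appendix A.2 gives a variant for $U(\mu)$.
4. Repeat with $1-Y_i$, add the two results, subtract one, and clip to $[0,1]$. If $N>n$, use zero instead.
5. Subtract the deterministic bound on the root mean squared error of step 4 that is proved in Appendix A.2.

### 4.2 Point Estimation Properties

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $n\ge1$, all $g$ and all $q\le1/2$.*

*(a) There is a conservative estimator with*
$$\big\|\widehat{\mathrm{MCSE}}{}^\circ_q-\mathrm{MCSE}^\circ_q\big\|_2\le C\sqrt\Gamma\,\rho.$$
*If $g_{\max}\le1/2$, then $R(\mathrm{MCSE}^\circ_q)\ge c\rho$.*

*(b) There is a conservative estimator with*
$$\big\|\widehat{\mathrm{MCSE}}_q-\mathrm{MCSE}_q\big\|_2\le C\sqrt\Gamma\,\min\Big\{\rho+\frac{g_{\max}}q,\ \rho\log\frac e\rho\Big\}.$$
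*If $g_{\max}\le q$, then $R(\mathrm{MCSE}_q)\ge c\rho$.*

The lower bounds apply to all estimators, conservative or not. Some restriction on $g_{\max}$ is necessary for them, since both estimands vanish when there is only one bundle. In a balanced design the two estimands agree, so the rate is exact for the original MCSE.

**Corollary 2.** *Let $g$ be uniform on $M$ bundles, let $qM$ be an integer, and let $\Gamma=1$. Up to numerical constants,*
$$R(\mathrm{MCSE}_q)\asymp\begin{cases}\log(1/q)\sqrt{\dfrac{M}{n\log M}},& n\ge M\log M,\\[3mm] \min\Big\{1,\ \dfrac{\log(1/q)}{\log M}\,\log\dfrac{eM\log M}{n}\Big\},& n\le M\log M.\end{cases}$$

For example, with one unit per bundle on average, the error tends to zero exactly when $\log(1/q)=o(\log M/\log\log M)$.

The next result replaces the requirement that the sets be learned with a condition that can be checked before any data are collected.

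**Corollary 3.** *Let $n\to\infty$, and let $\mathcal T$, $g$ and $q$ vary with $n$, with $g_{\max}\le q$ and $\Gamma$ bounded. A uniformly consistent estimator of $\mathrm{MCSE}_q$ exists if and only if $\rho\to0$. It can then be taken to be conservative at every $n$. For fixed $q$, the condition $\rho\to0$ is equivalent to*
$$\mathbb P\big(g(\mathbf t_i)<n^{-1-\varepsilon}\big)\to0\quad\text{for every }\varepsilon>0.\tag{3}$$

Suppose $K\to\infty$ binary causes are assigned independently, each with fixed probability $\beta\in(0,1)$. By the law of large numbers applied to $\log g(\mathbf t_i)$, condition (3) becomes
$$\liminf\frac{\log n}{K}\ge\beta\log\frac1\beta+(1-\beta)\log\frac1{1-\beta}.$$
The entropy of the design therefore sets the required sample size.

### 4.3 Comparison With Sample Splitting

Call $\sum_{\mathcal T',\mathcal T''\in\mathcal T_q}\hat P(\mathcal T',\mathcal T'')\hat\tau(\mathcal T',\mathcal T'')$ a *split sample estimator* if $\hat P$ is a probability distribution on pairs, $\hat P$ is independent of $\hat\tau$, and $\mathbb E\hat\tau\le\tau$ for every pair. This is the structure that makes the estimator of Markovich [2021] conservative.

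**Proposition 4.** *In the setting of Corollary 2, let $\hat\theta$ be a split sample estimator or an average of such estimators, as in cross fitting. Then*
$$\sup\big(\mathrm{MCSE}_q-\mathbb E\hat\theta\big)\ge c\min\Big\{1,\sqrt{M\log(1/q)/n}\Big\}.$$

For $n\ge M\log M$, this exceeds the optimal error by a factor of order $\sqrt{\log M/\log(1/q)}$. For fixed $q$ and $M^{1-o(1)}\le n\le M$, it stays bounded away from zero while the optimal error vanishes.

## 5 Conclusion

The MCSE can be estimated conservatively and consistently from samples too small to reveal the sets that define it, and the index $\rho$ says exactly when.

The results have three limitations. They require bounded outcomes and known assignment probabilities, whereas Markovich's theorem accepts any consistent contrast estimator. For ordinary sets in unbalanced designs, a gap of at most $\log(e/\rho)$ remains when $g_{\max}/q$ is much larger than $\rho$. Finally, the constants are chosen for ease of proof and are too large for direct practical use.

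## References

R. P. Boas. *Entire Functions*. Academic Press, 1954.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

S. Jeong and H. Namkoong. Assessing external validity over worst-case subpopulations. arXiv:2007.02411, 2020.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

N. Kallus. Treatment effect risk: Bounds and inference. *Management Science*, 69, 2023.

W. Kong, E. Brunskill, and G. Valiant. Sublinear optimal policy value estimation in contextual bandits. *AISTATS*, 2020.

P. Kramer, E. H. Kennedy, and I. M. Opper. Causal inference with high-dimensional treatments. arXiv:2602.21423, 2026.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

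W. Lin, R. He, P. Liang, and J. Chen. Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates. arXiv:2612.48663, 2026.

Z. Markovich. Answering complex causal queries with the maximum causal set effect. *NeurIPS*, 2021.

Z. Miao, W. Kong, R. K. Vinayak, W. Sun, and F. Han. Fisher-Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022, 2021.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

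## A Proofs

### A.1 Preliminaries

I use three classical facts about an entire function $F$. The first two are in Boas [1954, Chapters 6 and 11]. The third is the two-constants theorem [Ransford, 1995, Section 4.3].

- **(E1)** If $F$ has exponential type at most $D$ and lies in $L^p(\mathbb R)$, where $p\in\{1,\infty\}$, then $\|F'\|_{L^p}\le D\|F\|_{L^p}$.
- **(E2)** If $F$ has exponential type at most $D$ and is bounded on $\mathbb R$, then $|F(z)|\le e^{D|\mathrm{Im}\,z|}\sup_{\mathbb R}|F|$.
- **(E3)** If $|F|\le E_0$ on $[-2,0]$ and $|F|\le E_1$ on $\{|z|\le2\}$, then $|F(1)|\le E_0^\alpha E_1^{1-\alpha}$. Here $\alpha\in(0,1)$ is the harmonic measure at $1$ of the slit in $\{|z|<2\}\setminus[-2,0]$.

**Lemma 5.**

*(i) In every band, $L^2\ge\lambda\ell$. If $L>\ell$, then $L<2\lambda$ and $L^2\le2\lambda\ell$.*

*(ii) For fixed $\ell$, $L$ is nondecreasing and $L/\sqrt\lambda$ is nonincreasing in $\lambda$.*

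*(iii) $1/(4n)\le\rho(n,g,q)\le\rho(n/\Gamma,g,q)\le\sqrt\Gamma\rho(n,g,q)$.*

*Proof.* (i) The first claim follows from $\log(1+y)\le y$. If $L>\ell$, then $L>1$, so $\log(1+L/\lambda)=\ell/L<1$. Thus $L/\lambda<e-1$, and on that range $\log(1+y)\ge y/2$.

(ii) The function $L\log(1+L/\lambda)$ increases in $L$ and decreases in $\lambda$. Written with $y=L/\sqrt\lambda$, it is $y\sqrt\lambda\log(1+y/\sqrt\lambda)$, which increases in both $y$ and $\lambda$. This proves both claims for the root of $L\log(1+L/\lambda)=\ell$. Taking the maximum of the root and $1$ preserves them.

(iii) By (ii), dividing $n$ by $\Gamma$ divides each $L_t$ by a factor in $[1,\sqrt\Gamma]$. Hence $\Psi_{n/\Gamma}\ge\Psi_n$ and $\Psi_{n/\Gamma}(\sqrt\Gamma\delta)\le\sqrt\Gamma\Psi_n(\delta)$, which give the last two inequalities.

Since $m_j\le2^{j+1}$, we have $2n\log(1+2^{j+1})\ge\ell_j$, so $L_j\le2n$. As $a(\mathcal T)\ge1$, it follows that $\Psi(1/(4n))\ge e^{-1/2}/(2n)>1/(4n)$. $\square$

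### A.2 Proof for the Upper Bounds in Theorem 1

In this subsection, $\lambda$, $L$, $\Psi$ and $\delta=\rho(n/\Gamma,g,q)$ are computed at sample size $n/\Gamma$. If $\delta>1/20$, zero is conservative and has error at most $20\delta$. Assume therefore that $\delta\le1/20$, so that $\Psi(\delta)=\delta$.

First suppose the sample continues indefinitely, so that step 1 is always possible. A unit produces a success at $t\in B_j$ with probability $2^{-j-1}\mu_t/\Gamma$. The counts are thus independent, with
$$X_t\sim\mathrm{Poisson}(\kappa_t\mu_t),\qquad\kappa_t=\lambda_t/4.$$
Let $\hat\mu_t=\min\{1,X_t/\kappa_t\}$.

**Lemma 6.** *There is a numerical constant $C_1\ge480$ such that, for all $\varepsilon\ge\ell_t/(4L_t)$,*
$$\big\|(|\hat\mu_t-\mu_t|-C_1\varepsilon)_+\big\|_2\le2e^{-\varepsilon L_t}/L_t.$$

*Proof.* Drop the subscript. The left side vanishes if $\varepsilon\ge1/4$. Otherwise $L>\ell$, and Lemma 5 gives $L/\kappa<8$ and $L^2/\kappa\le8\ell$. For $W=X/\kappa-\mu$,
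$$\log\mathbb Ee^{\pm LW}=\kappa\mu\big(e^{\pm L/\kappa}-1\mp L/\kappa\big)\le CL^2/\kappa\le C'\varepsilon L.$$
Since $y_+^2\le e^{Ly}/L^2$, we get $\mathbb E(|W|-C_1\varepsilon)_+^2\le2e^{(C'-C_1)\varepsilon L}/L^2$. Take $C_1\ge C'+2$ and use $|\hat\mu-\mu|\le|W|$. $\square$

**Lemma 7.** *For each band $B$ there are a continuous estimate $\hat H_B$ and a random variable $Z_B\ge0$ such that, for all $z\in[0,1]$,*
$$H_B(z+C_1\delta)-Z_B\le\hat H_B(z)\le H_B(z-C_1\delta)+Z_B,$$
*and $\|Z_B\|_2\le Ca(B)e^{-\delta L}/L$.*

*Proof.* If $L\le20$, take $\hat H_B=0$ and $Z_B=a(B)$.

If $L>20$ and $\delta L\ge\ell/4$, take
$$\hat H_B(z)=\sum_{t\in B}a_t(\hat\mu_t-z)_+,\qquad Z_B=\sum_{t\in B}a_t(|\hat\mu_t-\mu_t|-C_1\delta)_+,$$
and apply Lemma 6. It remains to treat $L>20$ with $\delta L<\ell/4$.

*Smoothing.* Put $D=L/20$, $k=\lceil\delta L\rceil+1\ge2$ and $r=D/(2k)$. Let $V$ have the Jackson-type density $f(y)\propto(\sin(ry)/(ry))^{2k}$, which is entire of exponential type $D$. Integrating over $|y|\le1/r$ shows that the normalizing integral is at least $2\cdot4^{-k}/r$. Therefore
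$$\mathbb E\big[|V|\mathbb 1\{|V|>4/r\}\big]\le\frac{r4^k}{2}\int_{|y|>4/r}|y|\,|ry|^{-2k}\,dy\le\frac{8\cdot4^{-k}}r\le\frac{Ce^{-\delta L}}L.$$
If $\delta L\ge1$, then $4/r=160k/L\le480\delta$. If $\delta L<1$, then $4/r=320/L$. In both cases $\mathbb E(|V|-C_1\delta)_+\le Ce^{-\delta L}/L$. So $h(y)=\mathbb E(y-V)_+$ satisfies
$$(y-C_1\delta)_+-Ce^{-\delta L}/L\le h(y)\le(y+C_1\delta)_++Ce^{-\delta L}/L.\tag{4}$$
As $h''=f$, the function $h$ is entire. By (E1), $\sup_{\mathbb R}|h^{(i)}|\le\int_{\mathbb R}|h^{(i+1)}|\le D^{i-1}$ for $i\ge1$.

*Truncation.* Let $P$ be the Taylor polynomial of $h$ at zero of degree $d=\lceil4D\rceil\le L/4$. For $|y|\le1$ and $0\le i\le d+1$,
$$|(h-P)^{(i)}(y)|\le D^{i-1}\sum_{v>d-i}\frac{D^v}{v!}\le D^{i-1}e^{i-d+eD}\le\frac{(eD)^ie^{-D}}D.$$
Because $D\ge\delta L$, inequality (4) also holds for $P$ on $[-1,1]$, with a larger $C$. Moreover, for $1\le i\le d$,
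$$\sup_{[-1,1]}|P^{(i)}|+\int_{-1}^1|P^{(i+1)}|\le C(eD)^i/D.\tag{5}$$

*Unbiased estimation.* Apply to the polynomial $y\mapsto P(y-z)$ the linear map that sends $y^i$ to $X_t(X_t-1)\cdots(X_t-i+1)/\kappa^i$. Call the result $\hat P_t(z)$. Its mean is $P(\mu_t-z)$. Set $\hat H_B=\sum_{t\in B}a_t\hat P_t$.

Let $\phi_{it}$ be the image of $(y-\mu_t)^i$ under the same map. Its generating function is
$$G(v)=\sum_i\phi_{it}\frac{v^i}{i!}=e^{-v\mu_t}(1+v/\kappa)^{X_t},$$
and $\mathbb E\,G(v)G(v')=e^{\mu_tvv'/\kappa}$. Hence $\mathbb E\phi_{it}=0$ and $\mathbb E\phi_{it}^2\le i!/\kappa^i$ for $i\ge1$. By Taylor's formula,
$$\hat H_B(z)-\mathbb E\hat H_B(z)=\sum_{i=1}^d\frac1{i!}\sum_{t\in B}P^{(i)}(\mu_t-z)\,a_t\phi_{it}.$$

Order the band by $\mu_t$. Summation by parts and (5) bound the inner sum, for all $z\in[0,1]$ at once, by $C(eD)^i/D$ times the largest absolute partial sum of the $a_t\phi_{it}$. Weights within a band differ by at most a factor of two, so $\sum_{t\in B}a_t^2\le4a(B)^2/m$. Doob's $L^2$ inequality, followed by Cauchy–Schwarz with weights $2^{-i}$, gives
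$$\Big\|\sup_z|\hat H_B-\mathbb E\hat H_B|\Big\|_2\le\frac{Ca(B)}{L\sqrt m}\Big(\sum_{i\le d}\frac{b^i}{i!}\Big)^{1/2},\qquad b=\frac{2e^2D^2}\kappa\le\frac{L^2}{4\lambda}.$$
Let $\zeta=1+L/\lambda$, so that $L\log\zeta=\ell$. Since $(\zeta-1)/\zeta\le\log\zeta$,
$$\sum_{i\le d}b^i/i!\le\zeta^de^{b/\zeta}\le e^{\ell/4}e^{\ell/4}.$$
The norm is therefore at most $Ca(B)e^{-\ell/4}/L\le Ca(B)e^{-\delta L}/L$. Let $Z_B$ be this supremum plus $a(B)$ times the error term in (4) for $P$. $\square$

**Randomized sets.** Let $Z=\sum_BZ_B$, so that $\|Z\|_2\le C\Psi(\delta)=C\delta$. For a union $S$ of bands, define
$$\hat\Lambda_S(s)=\min\Big\{s,\ \min_{z\in[0,1]}\Big[sz+\sum_{B\subseteq S}\hat H_B(z)\Big]\Big\}.$$
Then
$$|\hat\Lambda_S(s)-\Lambda_S(s)|\le C_1\delta s+Z\qquad\text{for }0\le s\le a(S).\tag{6}$$
The lower bound on $\hat\Lambda_S$ follows from Lemma 7, (2) and $\Lambda_S(s)\le s$. For the upper bound, let $z^*\in[0,1]$ minimize (2). If $z^*+C_1\delta\le1$, evaluate at that point. Otherwise $\hat\Lambda_S(s)\le s\le sz^*+C_1\delta s\le\Lambda_S(s)+C_1\delta s$.

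Taking $S=\mathcal T$ and $s=1$ estimates $U^\circ$ with error at most $C\delta$.

**Ordinary sets.** Call $B_j$ *large* if $2^{-j-1}\ge\delta q$, and let $S$ be the union of the other bands. On $S$ we have $a_t=g(t)/q<2\delta$. Define
$$\tilde U=\max\frac{\sum_{t\in\mathcal T'}g(t)\mu_t/q+\Lambda_S(s)}{g(\mathcal T')/q+s},$$
where the maximum is over $\mathcal T'\subseteq\mathcal T\setminus S$ and $0\le s\le a(S)$ with denominator at least one. The optimum in $\Lambda_S(s)$ splits at most one bundle. Including that bundle fully shows that $U\le\tilde U\le U+2\delta$.

Form $\hat U$ by substituting $\hat\mu_t$ and $\hat\Lambda_S$. Put $J=\log(e/\delta)$. The coefficients of the $\mu_t$ in the ratio are at most $a_t$ and sum to at most one. With (6), this gives
$$|\hat U-\tilde U|\le C_1\delta+Z+C_1J\delta+\sum_{t\notin S}a_t(|\hat\mu_t-\mu_t|-C_1J\delta)_+.$$

In a large band, $m\delta e^{-\delta L}/L\le\Psi(\delta)=\delta$. Thus $m\le Le^{\delta L}\le e^{2\delta L}/\delta$, and so $\ell\le2\delta L+J$. There are two possibilities.

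- If $\delta L\ge1$, then $\ell\le3J\delta L$, and Lemma 6 applies with $\varepsilon=J\delta$.
- If $\delta L<1$, then $\ell\le3J$, and Lemma 6 with $\varepsilon=\ell/L$ gives $\|\hat\mu_t-\mu_t\|_2\le CJ/L$.

Either way, the summand for $t$ has norm at most $CJ\psi_t(\delta)$. Hence $\|\hat U-U\|_2\le C\delta\log(e/\delta)$.

**Completing the proof.** The same bounds hold for $1-\mu$, and clipping cannot increase the error. A Chernoff bound gives $\mathbb P(N>n)\le e^{-n/6}$. Returning to the actual sample therefore adds at most $e^{-n/12}$, which is at most $C\rho$ by Lemma 5(iii).

That lemma and (1) now give all the stated error bounds for step 4. In (b), use whichever construction has the smaller bound. The bias is at most the root mean squared error, so step 5 makes the estimator conservative and at most doubles the bound. $\square$

### A.3 Proof for the Lower Bounds in Theorem 1

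All quantities are now computed at sample size $n$. Let $\theta$ denote $\mathrm{MCSE}^\circ_q$ with $g_{\max}\le1/2$, or $\mathrm{MCSE}_q$ with $g_{\max}\le q$. Write $U$ for the corresponding upper tail average in either case.

**Lemma 8.** *There are numerical constants $\eta>0$ and $C_2\ge1$ with the following property. For each integer $D\ge1$, and in each case below, there are two probability laws for $y\in[-1,1]$ that share their first $D$ moments and whose expectations $\mathbb E_0,\mathbb E_1$ satisfy the stated bounds for $i=0,1$.*

*(a) Given $0<w\le1$ and $0<\pi\le e^{-C_2Dw}$,*
$$\tfrac14\mathbb E_1y_+-\mathbb E_0y_+\ge\eta\pi w,\qquad\mathbb E_i\big[(1+y^2/w^2)\mathbb 1\{y>0\}\big]\le\pi.$$

*(b) With $w=1/D$,*
$$\tfrac14\mathbb E_1|y|-\mathbb E_0|y|\ge\eta w,\qquad\mathbb E_iy^2\le w^2.$$

*Proof.* In (a), let $f(y)=y_+$ and $W(y)=w[\pi+(1+y^2/w^2)\mathbb 1\{y>0\}]$. In (b), let $f(y)=|y|$ and $W(y)=w(1+y^2/w^2)$. I claim that, for small enough $\eta\le1/100$, no real polynomial $P$ of degree at most $D$ satisfies
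$$f/4-\eta W\le P\le f+\eta W\quad\text{on }[-1,1].\tag{7}$$

Suppose one does, and put
$$F(z)=\frac{P(\sin wz)}w\Big(\frac{\sin z}z\Big)^2.$$
This function is entire of exponential type at most $Dw+2$. On $\mathbb R$ it satisfies $|F(z)|\le(|z|+2+z^2)\min\{1,z^{-2}\}\le4$. Below I use $\sin y\ge0.84y$ on $[0,1]$.

In (a), $|F|\le\eta\pi$ on $[-2,0]$, and $F(1)\ge(0.21-3\eta)\sin^21\ge1/10$. With $C_2=2/\alpha$, facts (E2) and (E3) give
$$1/10\le(\eta\pi)^\alpha\,4e^{2Dw+4}\le4e^4\eta^\alpha.$$
This fails for small $\eta$.

In (b), the type is at most $3$, so $|F''|\le36$ on $\mathbb R$ by (E1). Also $F(0)\le\eta$, and $F(\pm v)\ge v/10-2\eta$ for $0<v\le1$. The second difference at zero then gives $v/5-6\eta\le36v^2$. This fails at $v=1/360$ for small $\eta$, and the claim is proved.

Each inequality in (7) at a single point defines a closed half-space of polynomials. Those at $D+1$ distinct points define a compact set. Hence finitely many of the inequalities are already inconsistent. Farkas' lemma gives finitely supported nonnegative measures $\nu_0,\nu_1$, with equal moments of orders $0,\dots,D$, such that
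$$\tfrac14\int f\,d\nu_1-\int f\,d\nu_0>\eta\int W\,d(\nu_0+\nu_1).$$
Scale them so that $\int W\,d(\nu_0+\nu_1)$ equals $\pi w$ in (a) and $w$ in (b). Their common mass is then at most one. Adding the same atom at zero to each gives the required laws. $\square$

**Lemma 9.** *Fix $C_0\ge1$. Suppose $\delta\in(0,1]$ and $S\subseteq\mathcal T$ satisfy, with $\psi_t=\psi_t(\delta)$,*
$$\sum_{t\in S}\psi_t\ge\frac\delta{C_0},\qquad\sum_{t\in S}m_t^{-4}\le C_0,$$
*and suppose $\psi_t\le C_0\delta$ and $\delta L_t\le C_0\ell_t$ for all $t\in S$. Then $R(\theta)\ge c\delta$, where $c>0$ depends only on $C_0$.*

*Proof.* Passing to a minimal subset that meets the first condition, assume $\sum_S\psi_t\le2C_0\delta$. Considering $\delta L_t\ge1$ and $\delta L_t<1$ separately shows that
$$a_t\max\{\delta,1/L_t\}\le a_t\delta+e\psi_t.\tag{8}$$

Let $Q\ge\max\{8,C_0\}$ be a constant chosen at the end. Other constants may depend on $C_0$ but not on $Q$. Put
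$$k_t=\min\{L_t,\ell_t\},\qquad r_t=\frac{k_t}{4L_t},\qquad D_t=\lceil Qk_t\rceil.$$
Then $r_t\le1/4$ and $1/(8QL_t)\le r_t/D_t\le1/(4QL_t)$.

Let outcomes be Bernoulli with mean $\mu_t$, regardless of the covariates. On a set $S'\subseteq S$, let $\mu_t=1/2+v_t$ with $v_t=r_ty_t$. Under prior $i\in\{0,1\}$, the $y_t$ are independent and follow law $i$ of Lemma 8 with $D=D_t$. The other means are fixed at $0$ or $1/2$, identically under both priors. Call those fixed at $1/2$ *anchors*. They will have total weight at least one.

Write $V_+=\sum_{S'}a_t(v_t)_+$ and $A_+=\sum_{S'}a_t\mathbb 1\{v_t>0\}$. Then
$$\frac{V_+}{2\max\{1,A_+\}}\le U(\mu)-\frac12\le V_+.\tag{9}$$
The upper bound is immediate. For the lower bound, take the bundles with $v_t>0$ and add anchors until the total weight is at least one. This total is at most $\max\{2,A_+\}$. The normalized weights are feasible for $U^\circ$, and they are those of a set in $\mathcal T_q$ when $g_{\max}\le q$.

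*Separating the targets.* I construct the priors and a constant $\theta_*$ so that
$$\mathbb E_1\theta-\mathbb E_0\theta\ge c\delta/Q,\qquad\mathbb E_i(\theta-\theta_*)^2\le C\delta^2.\tag{10}$$

*Case 1: $a(S)<8$.* Start from singletons and merge two groups whenever their combined weight is at most one. This partitions $S$ into at most 16 groups of weight at most one. Let $S'$ be a group with $\sum_{S'}\psi_t\ge\delta/(16C_0)$, and make all bundles outside $S'$ anchors. Since $a_t\ge2g(t)$, we have $a(\mathcal T)\ge2$, so the anchors have enough weight.

Use Lemma 8(b). Applying (9) to $\mu$ and $1-\mu$ gives $V/2\le\theta\le V$, where $V=\sum_{S'}a_t|v_t|$. By the choice of $S'$ and (8), $c\delta\le\sum_{S'}a_t/L_t\le C\delta$. Lemma 8(b) and Minkowski's inequality now give (10) with $\theta_*=0$.

*Case 2: $a(S)\ge8$.* Sort $S$ by increasing $\psi_t/a_t$. Remove two consecutive initial segments, each of weight in $[1,2)$. The remainder $S'$ has at least half of the weight, and hence at least half of $\sum_S\psi_t$. Set $\mu_t=0$ on the first segment, and make all other bundles outside $S'$ anchors. Then $U(1-\mu)=1$, so $\theta=U(\mu)$.

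Use Lemma 8(a) with
$$u_t=\max\{1,\delta L_t\},\qquad w_t=\frac{u_t}{C_2D_t},\qquad\pi_t=\frac{e^{-u_t}}{4C_0u_t}.$$
This is allowed because $u_t\le C_0k_t\le D_t$ and $\pi_t\le e^{-u_t}$. We also have
$$\sum_{S'}a_t\pi_t\le\frac{\sum_{S'}\psi_t}{4C_0\delta}\le\frac12.$$

On the event $v_t>0$, we have $1/\max\{1,A_+\}\ge1-\sum_{t'\ne t}a_{t'}\mathbb 1\{v_{t'}>0\}$. The right side is independent of $v_t$ and has mean at least $1/2$. So (9) gives $\mathbb E_1\theta-1/2\ge\mathbb E_1V_+/4$, and therefore
$$\mathbb E_1\theta-\mathbb E_0\theta\ge\eta\sigma,\qquad\sigma:=\sum_{S'}a_t\pi_tr_tw_t.$$
Since $e^{-1}e^{-\delta L_t}\le e^{-u_t}\le e^{-\delta L_t}$, we have $\sigma\asymp Q^{-1}\sum_{S'}\psi_t\asymp\delta/Q$.

By independence and Lemma 8(a),
$$\mathbb E_iV_+^2\le\sigma^2+\sigma\max_{t\in S'}a_tr_tw_t.$$
As $r_tw_t\le\max\{\delta,1/L_t\}$, inequality (8) bounds this by $C\delta^2$. Thus (10) holds with $\theta_*=1/2$.

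*Comparing the data distributions.* Let $\mathrm{TV}$ be the total variation distance between the laws of the data under the two priors. It is nondecreasing in the sample size, and a $\mathrm{Poisson}(n)$ variable is at least $n$ with probability at least $1/2$. Hence $\mathrm{TV}$ is at most twice the distance for a sample of size $\mathrm{Poisson}(n)$.

In that experiment the success and failure counts are sufficient, and they are independent across bundles. At $t\in S'$ they are Poisson with means $ng(t)(1/2\pm v_t)$. Their likelihood ratios $G_v$ relative to $v=0$ satisfy $\mathbb E_{v=0}\,G_vG_{v'}=e^{4ng(t)vv'}$. Cauchy–Schwarz and moment matching therefore bound the squared distance at $t$ by
$$\sum_{j>D_t}\frac{(4\lambda_tr_t^2)^j}{j!}\le b_t^{D_t},\qquad b_t:=\frac{4e\lambda_tr_t^2}{D_t}\le\frac{e\lambda_tk_t}{4QL_t^2},$$
provided $b_t\le1$. There are two possibilities.

- If $\ell_t\le L_t$, Lemma 5(i) gives $b_t\le e^{-1}$.
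- If $L_t<\ell_t$, then $L_t>\lambda_t$, and $b_t\le\lambda_t/(2L_t)\le(1+L_t/\lambda_t)^{-1}\le e^{-\ell_t/L_t}$.

Either way $b_t^{D_t}\le e^{-Q\ell_t}$. Summing over bundles,
$$\mathrm{TV}\le2\sum_{t\in S}(em_t)^{-Q/2}\le2C_0e^{-Q/2}.$$

*Combining the bounds.* Let $\hat\theta$ have worst-case error $R<\infty$. By (10), $\hat\theta-\theta_*$ has $L^2$ norm at most $R+C\delta$ under each prior. Cauchy–Schwarz gives $|\mathbb E_1\hat\theta-\mathbb E_0\hat\theta|\le2(R+C\delta)\sqrt{\mathrm{TV}}$. Also $|\mathbb E_i\hat\theta-\mathbb E_i\theta|\le R$. Consequently
$$c\delta/Q\le4R+C\delta e^{-Q/4}.$$
Choosing $Q$ large enough proves the lemma. $\square$

**Choosing the set $S$.** Call $B_j$ *heavy* if $2^{-j-1}\ge q$, in which case $a_t=1$ on it. Otherwise call it *light*, in which case $2^{-j-1}/q\le a_t\le2^{-j}/q<2$ on it.

Suppose first that some heavy band has $L\le\ell$. Take $S$ to be that band and $\delta=1/2$. Then $\sum_S\psi_t\ge e^{\ell/2-1}/\ell\ge1/2$. Lemma 9 applies with $C_0=2$ and gives $R(\theta)\ge c\ge c\rho$.

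Otherwise take $\delta=\rho$. Then $\Psi(\delta)\ge\delta$. Every $\psi_t$ is at most $\delta$, because either $\Psi(\delta)=\delta$ or $\delta=1$. It follows that $a_t/L_t\le e\delta$ for all $t$.

For each $m\ge1$, divide the bands with exactly $m$ bundles into three lists, each indexed by $i=0,1,\dots$. These bands share the same $\ell$.

1. *Heavy bands, by increasing $\lambda$.* The first has $1/L\le e\delta$. By Lemma 5(i), band $i$ has $1/L\le\sqrt2e\delta2^{-i/2}$.
2. *Light bands with $\delta L\ge1$, by decreasing $\lambda$.* In band $i$, $\psi_t\le\delta a_t\le2\delta2^{-i}$.
3. *Light bands with $\delta L<1$, by decreasing $\lambda$.* The first has $2^{-j}/(qL_j)\le2e\delta$. By Lemma 5(ii), this upper bound on $\psi_t$ shrinks by a factor of at least $\sqrt2$ at each step.

In every list, band $i$ thus contributes at most $6m\delta2^{-i/2}$ to $\Psi(\delta)$. Discard the bands with $i\ge C_3m$. For a large enough integer $C_3$, their total contribution is at most
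$$C\delta\sum_{m\ge1}m2^{-C_3m/2}\le\delta/4.$$
At most $3C_3m$ bands of size $m$ remain. From these, discard the ones with $\delta L>C_4\ell$. For large enough $C_4\ge1$, their total contribution is at most
$$3C_3\delta\sum_{m\ge1}m^2(em)^{-C_4}\le\delta/4.$$

Let $S$ be the union of the remaining bands. Then $\sum_S\psi_t\ge\delta/2$ and $\sum_Sm_t^{-4}\le3C_3\sum_mm^{-2}\le6C_3$. Lemma 9 applies with a numerical $C_0$, and so $R(\theta)\ge c\rho$. $\square$

### A.4 Proof for Corollary 2

The two estimands coincide, so $R\asymp\rho$ by Theorem 1(a). There is one band, with $a(\mathcal T)=1/q$, $\lambda\asymp n/M$ and $\ell\asymp\log M$. The equation for $\delta^*$ reads $\delta^*Le^{\delta^*L}=1/q$, so $\delta^*\asymp\log(1/q)/L$.

Let $L_0$ solve $(L_0/\lambda)\log(1+L_0/\lambda)=\ell/\lambda$. Then $L_0\asymp\sqrt{\lambda\ell}$ for $\lambda\ge\ell$, and $L_0\asymp\ell/\log(e\ell/\lambda)$ for $\lambda\le\ell$. Since $\log(1/q)\ge\log2$, replacing $L=\max\{1,L_0\}$ by $L_0$ changes $\min\{1,\log(1/q)/L\}$ by at most a constant factor. Finally, $q\ge1/M$, so the first displayed rate is at most one. $\square$

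### A.5 Proof for Corollary 3

After clipping to $[0,1]$, uniform consistency in probability is equivalent to uniform consistency in mean square. The first two claims therefore follow from Theorem 1(b).

For fixed $q$, we have $\Psi(\delta)=q^{-1}\mathbb E_{t\sim g}[e^{-\delta L_t}/L_t]$. Also, $\rho\to0$ exactly when $\Psi(\delta)\to0$ for every $\delta>0$. Hence $\rho\to0$ exactly when $L_t\to\infty$ in probability under $g$.

Assume (3). Fix $J\ge1$ and let $\varepsilon=1/(4J)$. Bundles with $g(t)\ge n^{-3/4}$ have $L_t\ge n^{1/8}$ by Lemma 5(i). Bands with $2^{-j}\le2n^{-3/4}$ and $m_j\le\sqrt n$ have total probability at most $4n^{-1/4}$. Every other bundle with $g(t)\ge n^{-1-\varepsilon}$ satisfies, for large $n$,
$$J\log(1+J/\lambda_t)\le J\log(1+Jn^\varepsilon)<\tfrac12\log n\le\ell_t,$$
so $L_t>J$. Thus $L_t\to\infty$ in probability.

Conversely, fix $\varepsilon>0$, suppose $g(t)<n^{-1-\varepsilon}$, and put $y=\log(1/g(t))$. Then $\ell_t\le y+2$ and $\log(1/\lambda_t)\ge\varepsilon y/(1+\varepsilon)-1$. For large $n$,
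$$L_t\le\max\Big\{1,\frac{\ell_t}{\log(1+1/\lambda_t)}\Big\}\le\frac{2(1+\varepsilon)}\varepsilon.$$
If $L_t\to\infty$ in probability, these bundles must therefore have vanishing probability. $\square$

### A.6 Proof for Proposition 4

Let $s=qM$ and $J=\lfloor1/q\rfloor\ge2$. Choose $s$ disjoint blocks of $J$ bundles, and draw one bundle $\xi_b$ uniformly from each block $b$, independently. Let outcomes be Bernoulli with mean $1/2+\Delta$ at the $\xi_b$ and $1/2$ elsewhere, where $0<\Delta\le1/2$. Then $\mathrm{MCSE}_q=\Delta$.

For a split sample estimator, put
$$w_t=\sum_{\mathcal T',\mathcal T''}\hat P(\mathcal T',\mathcal T'')\frac{\mathbb 1\{t\in\mathcal T'\}}{|\mathcal T'|}.$$
Then $0\le sw_t\le1$ and $\sum_tw_t=1$. Use independence and $\mathbb E\hat\tau\le\tau$ for each $\xi$, and then average over $\xi$. This gives
$$\mathbb E\hat\theta\le\Delta y,\qquad y=\frac1s\sum_b\mathbb E[sw_{\xi_b}].$$
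If each $\xi_b$ is replaced by a copy independent of the data, the same average takes a value $y_0\le1/J$.

Condition on the other blocks and compare with the law that has no elevated bundle in block $b$. This bounds the mutual information between $\xi_b$ and the data by $4n\Delta^2/M$. By data processing and convexity, the Bernoulli relative entropy satisfies $\mathrm{kl}(y\|y_0)\le4n\Delta^2/M$.

If $y\ge3/4$, the left side is at least $\mathrm{kl}(3/4\,\|\,1/J)\ge c\log(1/q)$. Take $\Delta$ to be a small constant multiple of $\min\{1,\sqrt{M\log(1/q)/n}\}$. Then $y<3/4$, so the downward bias averaged over $\xi$ is at least $\Delta/4$. The prior does not depend on the estimator, so the same bound holds for averages of split sample estimators. $\square$
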